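# Clustering via ordered means with unknown noise and no replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma ranking clusters genes using a mixture over patterns of ties and inequalities among latent group means. It assumes gamma observations and inverse-gamma means. We show that both distributions can be left unknown, even if each group is measured only once. We require that some genes be null and that the observation kernel be complete. With two groups, the proportions and the kernel are identified, up to reversal of the order, exactly when up- and down-regulation have different frequencies. The null proportion then has an explicit formula. With three or more groups, the only possible ambiguity beyond relabeling the latent scale is a one-parameter contamination of the kernel, and a single linear condition on the proportions excludes it. If the kernel is stochastically increasing and at least half of the genes are null, one estimator is strongly consistent for all proportions outside two hyperplanes. For count or binned data it yields oracle clustering accuracy and error-controlled gene lists.

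*Key words:* Gamma ranking, identifiability, measurement error, mixture model, Volterra operator.

## 1. Introduction

An expression study that compares several cellular states yields a few noisy measurements on each of thousands of genes. The analyst wants to know in which states each gene is up, down or unchanged. Newton and Chung (2010) addressed this with a finite mixture that has one component for each ranking of the group means, ties allowed. Their method, gamma ranking, refines the unordered mixture of Kendziorski et al. (2003). They proved identifiability for balanced designs with two or three groups and fixed gamma parameters, and they expected it to hold generally. They stopped short of error-controlled gene lists, partly because the method's robustness was not understood.

Behind both concerns is the question of whether the mixing proportions are determined by the distribution of the data or by the gamma assumptions. A difference between two measurements may be a change of mean or it may be noise. If the noise law is unknown and no measurement is replicated, it is hard to see how the two could be separated.

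Existing theory does not separate them. Newton et al. (2004) allowed a nonparametric law for the means of two groups but kept gamma observations. Empirical-null methods use a Gaussian null [Efron (2008), Cai and Jin (2010), Martin and Tokdar (2012)]. General results on unknown observation laws use three conditionally independent measurements of the same latent value [Hall and Zhou (2003), Hu and Schennach (2008), Allman, Matias and Rhodes (2009)]. Two measurements suffice if the noise is additive and independent of the signal [Kotlarski (1967), Gassiat, Le Corff and Lehéricy (2022)], or if there are finitely many jointly irreducible components [Vandermeulen and Scott (2019)]. In other latent variable models, freeing the latent distribution alone destroys exact identifiability [Cui and Xu (2026)].

Here it is shown that ordering can take the place of replication. The Newton–Chung mixture is considered with an arbitrary continuous law for the means and a nonparametric observation law, whose shape may change with the mean (Section 2). Two measurements per gene identify the whole model when the two directions of change are unequally frequent (Section 3). With more groups, any two models that fit the same data differ only by relabeling and contamination (Section 4). Consistent estimators and calibrated clusters follow (Section 5). The unordered mixture is not identifiable in this generality, so the ordering is what makes the noise recoverable.

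## 2. Structured components with an unknown kernel

There are $p\ge2$ groups. Unless stated otherwise each is measured once, so a gene contributes $X=(X_1,\dots,X_p)$. A *structure* $\eta=(B_1)\cdots(B_K)$ is a partition of $\{1,\dots,p\}$ into $K=K_\eta$ blocks, listed from lowest mean to highest. A gene has structure $\eta$ with probability $\pi_\eta$. The null structure has one block, and its probability is written $\pi_0$.

Given $\eta$, let $Z_1<\dots<Z_K$ be the order statistics of $K$ independent uniform variables on $(0,1)$, and put $U_j=Z_k$ for $j\in B_k$. Given $U$, the $X_j$ are independent with laws $Q_{U_j}$, where $Q$ is a Markov kernel from $(0,1)$ to a standard Borel space. The unknown parameter is $(\pi,Q)$. Kernels that agree for almost every $u$ are regarded as equal.

The uniform scale is only a normalization. If the means have a continuous law $F$, then $Q_u$ is the observation law at mean $F^{-1}(u)$, so $Q$ encodes both $F$ and the noise. Gamma ranking is the case of gamma noise and inverse-gamma $F$.

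Write $Qf(u)=\int f\,dQ_u$ and $\bar Q=\int_0^1Q_u\,du$, and define
$$
M(h_1,\dots,h_p)=E\prod_j h_j(U_j)=\sum_\eta\pi_\eta K_\eta!\int_{0<z_1<\dots<z_K<1}\prod_k\prod_{j\in B_k}h_j(z_k)\,dz. \tag{1}
$$
The law of $X$ is described by
$$
E\prod_jf_j(X_j)=M(Qf_1,\dots,Qf_p). \tag{2}
$$
Two parameters are *equivalent* if they give $X$ the same law. Every parameter is equivalent to its *reversal*, obtained by reversing each $\eta$ and replacing $Q_u$ by $Q_{1-u}$.

Let $H$ be the real space $L^2(0,1)$ and let $\mathcal D=\{Qf: f\text{ bounded}\}$. The kernel is *complete* if $\mathcal D$ is dense in $H$. Equivalently, $\int h(u)Q_u\,du=0$ with $h\in H$ implies $h=0$. This holds for every continuous $F$ whenever mixtures of the observation family are identifiable in the sense of Teicher (1961). Examples are the Poisson family, gamma and negative binomial families of fixed shape, and location families with a nowhere vanishing characteristic function. The analyst is not told the family.

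For real observations, the kernel is *increasing* if $Q_u$ is stochastically nondecreasing in $u$. A complete kernel and its reversal cannot both be increasing.

Completeness settles the linear independence question of Newton and Chung for every design and all shape parameters, by an argument like that of Teicher (1967). Suppose that a linear combination of the component laws vanishes, and retain one measurement per group. The same combination of the integrals in (1) vanishes on $\mathcal D^p$. By approximation in one argument at a time, it vanishes for all bounded $h_j$. The laws of $U$ under different structures are mutually singular, so all coefficients are zero.

When $Q$ is unknown there is an obstruction. Define the contaminated kernel
$$
Q^a_u=aQ_u+(1-a)\bar Q,\qquad 0<a<1.
$$
It is complete if $Q$ is, and increasing if $Q$ is.

**Proposition 1.** *Suppose that every $\pi_\eta$ is positive and does not depend on the order of the blocks of $\eta$. For all $a<1$ close to $1$, the parameter $(\pi,Q)$ is equivalent to some $(\tilde\pi,Q^a)$ with $\tilde\pi_0=\pi_0/a^p$.*

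*Proof.* Here $M$ is a positive combination of the forms $\prod_B\int\prod_{j\in B}h_j$, one for each unordered partition. Substitute $a^{-1}h_j+(1-a^{-1})\int h_j$ for each $h_j$. The result $\tilde M$ is a combination of the same forms, with null coefficient $\pi_0/a^p$. Its coefficients sum to one and are positive for $a$ near $1$. Finally, $\tilde M(Q^af_1,\dots,Q^af_p)=M(Qf_1,\dots,Qf_p)$. ∎

These proportions give the latent structure of Kendziorski et al. (2003). In that model, changes of mean can be traded for outlying measurements.

## 3. Two groups

Let $p=2$ and $\delta=\pi_{(1)(2)}-\pi_{(2)(1)}$. Center bounded functions $f,g$ so that they have mean zero under the average of the laws of $X_1$ and $X_2$, and put
$$
D(f)=E[f(X_2)-f(X_1)],\qquad C(f)=E[f(X_1)f(X_2)],
$$
$$
W(f,g)=E[f(X_1)g(X_2)-g(X_1)f(X_2)].
$$
The following two numbers depend only on the law of the data:
$$
\Delta=\sup_f\frac{D(f)^2}{C(f)},\qquad \Lambda=\sup_{f,g}\frac{W(f,g)^2}{C(f)C(g)}. \tag{3}
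$$
The suprema are taken over positive denominators. Let $\tau=6.283\ldots$ be the circumference of the unit circle.

**Theorem 1.** *Let $p=2$, let $0<\pi_0<1$ and let $Q$ be complete. Among parameters with complete kernels, $(\pi,Q)$ is determined up to reversal by the law of $(X_1,X_2)$ if and only if $\delta\ne0$. In that case*
$$
\pi_0=\frac{12\,\Delta}{\tau^2\Lambda},\qquad \delta^2=\frac34\,\pi_0\Delta. \tag{4}
$$

*Proof.* Proposition 1 covers $\delta=0$, so let $\delta\neq0$. Put $Vh(v)=\int_0^1\operatorname{sgn}(v-u)h(u)\,du$ and $b(v)=V1(v)=2v-1$. By (1),
$$
M(h,k)=\pi_0\langle h,k\rangle+(1-\pi_0)\int h\int k+\delta\langle Vh,k\rangle .
$$
The operator $V$ is antisymmetric, so the average of the two marginal laws is $\bar Q$. As $f$ ranges over centered functions, $Qf$ therefore ranges over a dense subspace of $H_0=\{h\in H:\int h=0\}$. Moreover,
$$
C(f)=\pi_0\|Qf\|^2,\quad D(f)=2\delta\langle b,Qf\rangle,\quad W(f,g)=2\delta\langle V_0Qf,Qg\rangle, \tag{5}
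$$
where $V_0$ is the compression of $V$ to $H_0$.

The function $V_0h$ is twice the mean-zero antiderivative of $h$, so Fourier series give $\|V_0\|=2/\tau$. Also $\|b\|^2=1/3$. Hence
$$
\Delta=\frac{4\delta^2}{3\pi_0},\qquad\Lambda=\frac{16\delta^2}{\tau^2\pi_0^2},
$$
which proves (4).

Now let $(\tilde\pi,\tilde Q)$ be equivalent, with $\tilde Q$ complete. Since $C$ and $W$ do not vanish identically, $\tilde\pi_0>0$ and $\tilde\delta\ne0$. By (4), we have $\tilde\pi=\pi$ after a reversal if necessary. By (5), the map $Qf\mapsto\tilde Qf$ extends to an orthogonal operator on $H_0$ that fixes $b$ and commutes with $V_0$. It therefore fixes every $V_0^kb$. These are polynomials of degrees $1,2,3,\dots$, and their span is dense in $H_0$. Thus $\tilde Q=Q$. ∎

## 4. Three or more groups

Let $\pi_j^\uparrow$ be the probability that the groups other than $j$ are tied and group $j$ lies above them. Define $\pi_j^\downarrow$ likewise, with group $j$ below. The condition $\delta\ne0$ generalizes to
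$$
\pi_j^\uparrow\ne\pi_j^\downarrow\quad\text{for at least one group }j. \tag{6}
$$

**Theorem 2.** *Let $p\ge3$. Let $(\pi,Q)$ and $(\tilde\pi,\tilde Q)$ be equivalent, with complete kernels and positive null proportions.*

*(i) If (6) holds, then $(\tilde\pi,\tilde Q)$ is $(\pi,Q)$ or its reversal.*

*(ii) In all cases there are a constant $a>0$ and a measure-preserving bijection $\varphi$ of $(0,1)$, modulo null sets, such that*
$$
\tilde Q_u=aQ_{\varphi(u)}+(1-a)\bar Q,\qquad\tilde\pi_0=\pi_0/a^p. \tag{7}
$$

Any number of the nonnull proportions may be zero, and no smoothness or moment condition is placed on either kernel.

The proof studies the operator $Qf\mapsto\tilde Qf$. Ties force it to be a weighted change of variable, corrected by two explicit integral operators (Appendix A). Under (6), the change of variable satisfies both an algebraic equation and an exponential one, and analytic continuation shows that it is affine. A count of polynomial roots then shows that the weight is one (Appendix B).

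Part (ii) gives identifiability without (6) as well. Call $Q$ *uncontaminated* if there is no $c>0$ with $Q_u\ge c\bar Q$ for almost every $u$. This is related to the irreducibility condition of Blanchard, Lee and Scott (2010). Gamma, Poisson, negative binomial and normal kernels are uncontaminated for every continuous $F$, because $dQ_u/d\bar Q$ tends to zero in the upper tail.

**Corollary 1.** *Let $p\ge3$. The parameter $(\pi,Q)$ is identifiable over all $\pi$ with $\pi_0>0$ and all complete, increasing, uncontaminated $Q$. If some group is measured twice, "uncontaminated" may be omitted.*

*Proof.* Take $f=\arctan$. Then $Qf$ is strictly increasing, since otherwise $Q_u$ would be constant on an interval and $Q$ would be incomplete. The same holds for $\tilde Qf$. So $\varphi$ in (7) is increasing, and hence is the identity.

Both kernels average to $\bar Q$. If $a<1$ then $\tilde Q$ is contaminated, and if $a>1$ then $Q$ is. Thus $a=1$, and linear independence gives $\tilde\pi=\pi$.

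Suppose instead that group $j$ is measured twice, and let $d_j$ and $\tilde d_j$ be the densities of $U_j$ in the two models. Equivalence gives $\int d_jh^2=\int\tilde d_j\{ah+(1-a)\int h\}^2$ for all $h\in H$. Multiplication by $d_j-a^2\tilde d_j$ then has finite rank, so this function is zero. Integrating it gives $a=1$. ∎

## 5. Data analysis considerations

### 5.1. Estimation

Suppose that $G$ independent genes give real observations.

With two groups, (4) can be used directly. Let $\|\cdot\|_*$ be the norm of the reproducing kernel Hilbert space of a Gaussian kernel. Define $\hat\Delta$ and $\hat\Lambda$ by (3), with $f,g$ ranging over this space, with sample averages in place of expectations (also in the centering), and with $C(f)$ replaced by $\hat C(f)+G^{-1/3}\|f\|_*^2$.

**Theorem 3.** *Under the assumptions of Theorem 1 with $\delta\ne0$, substituting $\hat\Delta$ and $\hat\Lambda$ in (4) gives strongly consistent estimators of $\pi_0$ and $|\delta|$.*

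For an increasing kernel, the sign of $\delta$ is that of $D(\arctan)$.

For general $p$, consistency does not follow from identifiability alone. A limit of complete kernels need not be complete, and Theorem 2 does not exclude incomplete competitors. They are eliminated by choosing the least asymmetric model that fits. Define bilinear forms on $H$ by
$$
S(h,k)=\frac1{p(p-1)}\sum_{i\ne j}E[h(U_i)k(U_j)],\qquad A_{ij}(h,k)=E[h(U_i)k(U_j)-k(U_i)h(U_j)].
$$
For $\pi_0\ge1/2$, the form $S$ is an inner product equivalent to that of $H$ (Appendix C). With $(e_m)$ any $S$-orthonormal basis, set
$$
\mathcal J(\pi)=\sum_{i<j}\sum_{m,n}A_{ij}(e_m,e_n)^2 .
$$
This sum of squared Hilbert–Schmidt norms depends on $\pi$ alone.

Let $\Theta$ consist of all parameters with $\pi_0\ge1/2$ and an increasing kernel on $[-\infty,\infty]$, complete or not. Call a member of $\Theta$ *feasible* if its distribution function for $X$ is uniformly within $G^{-1/4}$ of the empirical one. Let $(\hat\pi,\hat Q)$ be any feasible parameter that minimizes $\mathcal J$ to within $1/G$, or an arbitrary parameter if none is feasible. Minimizing a functional over such a neighborhood follows Donoho (1988).

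Put $\epsilon_{ij}(\eta)=1$ if the block of $j$ directly follows that of $i$, put $\epsilon_{ij}(\eta)=-1$ if it directly precedes it, and put $\epsilon_{ij}(\eta)=0$ otherwise. Consider the condition
$$
\sum_\eta K_\eta\,\epsilon_{ij}(\eta)\,\pi_\eta\ne0\quad\text{for at least one pair }i<j. \tag{8}
$$
Conditions (6) and (8) both hold outside two hyperplanes. For $p=2$, each says that $\delta\ne0$.

**Theorem 4.** *Let $p\ge2$. Let $(\pi,Q)\in\Theta$ have a complete kernel and satisfy (6) and (8). Then $(\pi,Q)$ is the unique minimizer of $\mathcal J$ among the members of $\Theta$ equivalent to it. With probability one, $\hat\pi\to\pi$, and $\hat Q_u\to Q_u$ weakly at every continuity point of $u\mapsto Q_u$.*

### 5.2. Clusters and gene lists

Fix a countable partition of the line into intervals whose endpoints have $\bar Q$-measure zero. Let $y_g$ record the intervals that contain the measurements on gene $g$. For count data, unit intervals centered at the integers lose no information. Let $\eta_g$ be the true structure of gene $g$, and let $\hat p(\eta\mid y)$ be the posterior probability under $(\hat\pi,\hat Q)$.

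**Corollary 2.** *Under the assumptions of Theorem 4, the following hold almost surely.*

*(i) The proportion of genes correctly assigned by maximizing $\hat p(\eta\mid y_g)$ converges to the accuracy of the Bayes rule based on $y_g$ and the true $(\pi,Q)$.*

*(ii) If the list $\{g:\hat p(\eta\mid y_g)\ge c\}$ holds a fraction of the genes bounded away from zero, its false discovery proportion is at most $1-c+o(1)$.*

*Proof.* By Theorem 4 and (2), the fitted component laws converge weakly to the true ones. Each cell $y$ is a continuity set, so $\hat p(\eta,y)\to p(\eta,y)$. The empirical frequencies of $(\eta_g,y_g)$ converge to $p(\eta,y)$ in $\ell^1$. Therefore
$$
\sup_{0\le\psi\le1}\Big|\frac1G\sum_g\psi(y_g)\{1[\eta_g=\eta]-\hat p(\eta\mid y_g)\}\Big|\to0 .
$$
For (ii), let $\psi$ be the indicator of the list. For (i), let it be the indicator of assignment to $\eta$ and sum over $\eta$. The limiting accuracy is $\sum_y\max_\eta p(\eta,y)$. ∎

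## 6. Concluding remarks

The gamma assumptions of Newton and Chung make computation convenient, but they are not needed to give the clusters their meaning. Two other features of their model are used throughout. Distinct means are sorted independent draws from one law, and one kernel applies to all genes and groups. Gene-specific dispersion that is not a function of the mean is therefore not covered.

No rate of convergence holds uniformly over the class in Theorem 4. As $a\to0$, the law of the data under $(\pi,Q^a)$ tends in total variation to $\bar Q^{\otimes p}$, whatever $\pi$ is. Rates under quantitative forms of completeness remain open, as does an efficient algorithm for the estimator in Theorem 4.

## Appendix A: Comparison of two equivalent models

In Appendices A and B, $p\ge3$, the two parameters are equivalent, $\pi_0,\tilde\pi_0>0$, and $Q$ is complete. Of $\tilde Q$ we assume only that the closure of $\tilde{\mathcal D}$ has finite codimension. Appendix C needs Theorem 2 under this weaker assumption. A tilde marks an object defined from the second parameter.

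For a nonempty set $J$ of groups and functions $h=(h_i)_{i\notin J}$, define the function $\sigma_J(h)$ by
$$
\int g\,\sigma_J(h)=E\Big[g(U_j)\,1[\text{the groups in }J\text{ are tied}]\prod_{i\notin J}h_i(U_i)\Big],\qquad j\in J.
$$
The function $d_J=\sigma_J(1,\dots,1)$ is a polynomial with $d_J\ge\pi_0$. Splitting (1) according to whether one more tie occurs gives two facts.

**(a)** Let $i\notin J$, let $h_i\in H$, and let the other arguments be bounded. Then
$$
\sigma_J(h)=\sigma_{J\cup\{i\}}(h)\,h_i+\int k(\cdot,v)h_i(v)\,dv,
$$
where $k$ is bounded and does not depend on $h_i$.

**(b)** Let $h_i$ and $h_j$ be bounded, where $i\neq j$. Let the other arguments be bounded, except possibly for one that lies in $H$. Then
$$
M(h)=\int\sigma_{ij}(h)\,h_ih_j+\iint k(u,v)h_i(u)h_j(v)\,du\,dv,
$$
where $k$ is square integrable and does not depend on $h_i,h_j$. The second term is thus a compact form.

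If $J$ contains all groups except $j$, then $\sigma_J(h)=\pi_0L_jh$, where
$$
L_jh(u)=h(u)+c_\downarrow\int_0^uh+c_\uparrow\int_u^1h,\qquad c_\downarrow=\frac{2\pi_j^\downarrow}{\pi_0},\quad c_\uparrow=\frac{2\pi_j^\uparrow}{\pi_0}.
$$
Put $\gamma=\gamma_j=c_\downarrow-c_\uparrow$.

**Lemma 1.** *The operator $L_j$ is invertible on $H$ and on $L^\infty$. Its inverse is $g\mapsto g+\int r(\cdot,v)g(v)\,dv$, where, for a constant $r_0$,*
$$
r(u,v)=(r_0-\gamma1[v<u])\,e^{-\gamma(u-v)}. \tag{9}
$$

*Proof.* Let $w=1+c_\uparrow\int_0^1e^{-\gamma t}dt>0$ and $r_0=-c_\uparrow e^{-\gamma}/w$. For fixed $v$, consider
$$
u\mapsto L_jr(\cdot,v)(u)+c_\downarrow1[v<u]+c_\uparrow1[v>u].
$$
This function has derivative zero away from $v$, has no jump at $v$, and vanishes at $0$. So it is zero, and (9) gives a right inverse. If $L_jh=0$, then $h=Ce^{-\gamma u}$, and evaluation at $0$ gives $Cw=0$. ∎

**Lemma 2.** *Let $\mathcal E$ be a linear space of bounded functions whose closure has finite codimension in $H$, and let $m\in H$. If the form $\int mgh$ on $\mathcal E\times\mathcal E$ is bounded in the norm of $H$, then $m\in L^\infty$. If it is the restriction of a compact form, then $m=0$.*

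*Proof.* Let $e_1,\dots,e_n$ be a basis of $\mathcal E^\perp$. For $g\in\mathcal E$ write $mg=Bg+\sum\lambda_i(g)e_i$, with $Bg\in\overline{\mathcal E}$. The map $B$ is bounded by assumption. For large $t$, the $e_i$ remain linearly independent on $\{|m|\le t\}$. Restricting the equation to this set shows that each $\lambda_i$ is bounded.

Thus $\|mg\|\le C\|g\|$ on $\mathcal E$, and by Fatou's lemma on $\overline{\mathcal E}$. If $\{|m|>C\}$ had positive measure, it would support a nonzero member of $\overline{\mathcal E}$, contradicting this bound.

In the compact case, multiplication by $m$ is compact on $H$ because the codimension is finite. Lebesgue measure has no atoms, so $m=0$. ∎

**Lemma 3.** *There is an operator $T$ on $H$, bounded above and below, with $TQf=\tilde Qf$. A function $h\in H$ is bounded if and only if $Th$ is. For all bounded $h_1,\dots,h_p$,*
$$
\tilde M(Th_1,\dots,Th_p)=M(h_1,\dots,h_p). \tag{10}
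$$

*Proof.* First suppose that $h\in H$ and $\tilde M(h,g_2,\dots,g_p)=0$ for all $g_j\in\tilde{\mathcal D}$. We show that $h=0$. By (b) and Lemma 2, $\tilde\sigma_{23}(h,g_4,\dots,g_p)=0$. Taking the $g_j$ equal to $1$ and using (a) shows that $h$ is bounded. Apply (a) and Lemma 2 successively in the arguments $4,\dots,p$. The result is $\tilde L_1h=0$, so $h=0$. The same argument applies to $M$ and $\mathcal D$.

Next suppose that $\|\tilde Qf_n\|=1$ and $\|Qf_n\|\to0$. By (2) and the preceding paragraph, every weak limit point of $\tilde Qf_n$ is zero. Then (b) gives
$$
\tilde M(\tilde Qf_n,\tilde Qf_n,1,\dots,1)\ge\tilde\pi_0-o(1).
$$
The left side equals $M(Qf_n,Qf_n,1,\dots,1)$, which tends to zero. This contradiction shows that $\|\tilde Qf\|\le C\|Qf\|$. The reverse inequality follows in the same way. So $T$ is well defined, extends to $H$, and satisfies $T1=1$.

By continuity, $\tilde M(Th_1,Th_2,Th,1,\dots,1)=M(h_1,h_2,h,1,\dots,1)$ for $h_1,h_2\in\mathcal D$ and $h\in H$. By (b) and Lemma 2, $\sigma_{12}(h,1,\dots,1)$ is bounded if and only if $\tilde\sigma_{12}(Th,1,\dots,1)$ is. By (a), this says that $h$ is bounded if and only if $Th$ is. Equation (10) now extends from $\mathcal D$ to bounded functions, one argument at a time. ∎

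**Lemma 4.** *Put $\kappa=\tilde\pi_0/\pi_0$. There are a positive function $a$, bounded away from $0$ and $\infty$, and a Borel bijection $\varphi$ of $(0,1)$ modulo null sets, preserving null sets in both directions, such that*
$$
\tilde L_jTh=a\cdot(L_jh)\circ\varphi\quad\text{for all }j\text{ and }h\in H, \tag{11}
$$
$$
\kappa\int a^p\,(g\circ\varphi)=\int g\quad\text{for all bounded }g. \tag{12}
$$

*Proof.* Write $\equiv$ for equality modulo compact operators, and let a bounded function also denote multiplication by it. The operator $T$ is Fredholm, so it has an inverse $T^{-1}$ modulo compact operators.

Let $\mathcal A$ be the algebra of $m\in L^\infty$ for which $TmT^{-1}\equiv\Phi(m)$ for some $\Phi(m)\in L^\infty$. By Lemma 2, $\Phi$ is a well-defined, injective, unital homomorphism. Let $I$ be any pair of groups. From (10) and (b) we get $T^*\tilde\sigma_I(Th)T\equiv\sigma_I(h)$, and in particular $T^*\tilde d_IT\equiv d_I$. Multiplying the first relation by the inverse of the second shows that $\sigma_I(h)/d_I\in\mathcal A$, with
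$$
\Phi\big(\sigma_I(h)/d_I\big)=\tilde\sigma_I(Th)/\tilde d_I. \tag{13}
$$

*The point map.* Put $Rh=\sigma_{12}(h,1,\dots,1)/d_{12}$. By (a), $R$ is Fredholm, and $Rh$ is bounded if and only if $h$ is. The same is true of $\tilde RT$. By (13), each of the algebras $\mathcal A$ and $\Phi(\mathcal A)$ therefore contains all bounded functions orthogonal to some finite set $e_1,\dots,e_n\in H$.

Such an algebra is all of $L^\infty$. Indeed, Lyapunov's theorem says that the range of a finite-dimensional atomless vector measure is convex [Rudin (1991), Theorem 5.5]. Given $m\in L^\infty$, it provides a function $s$ with values $\pm1$ that is orthogonal to every $e_i$ and every $me_i$. Then $s$ and $sm$ lie in the algebra, and so does their product $m$.

Thus $\Phi$ is an automorphism of $L^\infty$. It preserves squares, hence order and norm, and it permutes the indicator functions. Every automorphism of the Lebesgue measure algebra is induced by a Borel bijection modulo null sets [Kechris (1995), Theorem 15.10]. Hence $\Phi(m)=m\circ\varphi$ for such a bijection $\varphi$.

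*The weight.* For bounded $h$, (13) reads $(Rh)\circ\varphi=\tilde RTh$. Expand both sides by (a). The integral terms have bounded kernels. So $\Phi:h\mapsto h\circ\varphi$ is bounded on $H$, and
$$
T\equiv a\Phi,\qquad a=\frac{\tilde d_{12}}{\tilde d_{123}}\cdot\Big(\frac{d_{123}}{d_{12}}\circ\varphi\Big).
$$

*The identities.* Fix $j$, choose a pair $I$ not containing $j$, and put $w=\tilde d_I/(d_I\circ\varphi)$. We claim that for every $J\supseteq I$,
$$
\tilde\sigma_J(Th)=w\,a^{2-|J|}\,\{\sigma_J(h)\circ\varphi\}.
$$
For $J=I$ this is (13). To add an index $i$ to $J$, regard both sides as operators in $h_i$ and apply (a). Substitute $\Phi\equiv a^{-1}T$ and cancel $T$. The two multipliers that remain agree modulo compact operators, so they are equal.

Taking $J$ to be all groups gives $w=\kappa a^{p-2}$. Taking all groups except $j$ then gives (11). Finally,
$$
d_I\equiv T^*\tilde d_IT\equiv\Phi^*\{\kappa a^p(d_I\circ\varphi)\}\Phi .
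$$
The last operator is multiplication by $\rho d_I$, where $\rho$ is the density of the image of $\kappa a^p\,du$ under $\varphi$. Hence $\rho=1$, which is (12). ∎

## Appendix B: Proof of Theorem 2

Fix $j$, choosing it so that $\gamma_j\ne0$ if (6) holds, and drop the subscript. Put $\ell(u)=L1(u)=1+c_\uparrow+\gamma u\ge1$. Equation (11) with $h=1$ gives
$$
a(u)=\tilde\ell(u)/\ell(\varphi(u)). \tag{14}
$$

Suppose first that $\gamma=\tilde\gamma=0$. Then $a$ is constant. By (12), $\kappa a^p=1$ and $\varphi$ preserves measure. Both $L$ and $\tilde L$ fix mean-zero functions, so $Th=a\,h\circ\varphi$ for such functions. Since $T1=1$, this proves (7).

In all other cases we show that the parameters agree up to reversal, which completes the proof. By (11) and (12), $T$ is invertible, so $\tilde Q$ is complete. The two parameters may therefore be interchanged, and we assume that $\gamma\ne0$.

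**Step 1: an exponential identity.** Define a finite signed measure $\nu$ on $(0,1)^p$ by
$$
\int\prod_ig_i(v_i)\,d\nu(v)=M(L^{-1}g_1,\dots,L^{-1}g_p).
$$
It is obtained from the law of $U$ by applying the signed kernel $\delta_u(dv)+r(u,v)\,dv$ to each coordinate. Thus each coordinate either stays where it is or moves according to $r$.

Call the set of vectors with a given structure a *face*, and parametrize it by the distinct values $z_1<\dots<z_K$. On each face, $\nu$ has a density that is a linear combination of functions $\exp(\gamma\sum m_kz_k)$ with integers $m_k$. To see this, fix a structure for $U$, the set of coordinates that move, and an ordering of all old and new values. By (9), the resulting integrand is a constant times an exponential. An old value $u$ is integrated out only if its whole block has moved, in which case it carries a factor $e^{-m\gamma u}$ with $m\ge1$. Integrating it between its neighbors can only increase the integers $m$ attached to the other old values. So no polynomial factor ever appears.

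The same description holds for $\tilde\nu$ if $\tilde\gamma\ne0$. If $\tilde\gamma=0$, its densities are polynomials. In either case they are entire functions on each face.

The measure $\nu$ is not concentrated on the null face. Its density there is $\pi_0$, so otherwise we would have $M(h_1,\dots,h_p)=\pi_0\int\prod_iLh_i$. The density of $U$ on $v_1<\dots<v_p$ would then be a constant plus
$$
\pi_0\sum_{i=0}^pc_\downarrow^{\,i}c_\uparrow^{\,p-i}(v_{i+1}-v_i),\qquad v_0=0,\ v_{p+1}=1.
$$
This is not constant, because $c_\downarrow^p\ne c_\uparrow^p$, and so it contradicts (1).

Choose a face $(B_1)\cdots(B_K)$ with $K\ge2$ on which the density of $\nu$ is not identically zero. It is then nonzero almost everywhere on that face. Let $n$ and $\tilde n$ be the densities of $\nu$ and $\tilde\nu$ on the set of vectors whose ties are given by these blocks, in any order. They are functions on $(0,1)^K$.

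By (10) and (11), $\nu$ is the image of $\prod_ia(u_i)\,d\tilde\nu(u)$ under $\varphi$, applied to each coordinate. Since $\varphi$ is injective, it preserves patterns of ties. With (12), this gives
$$
\kappa^K\,n(\varphi(u_1),\dots,\varphi(u_K))\prod_ka(u_k)^{p-|B_k|}=\tilde n(u_1,\dots,u_K)\quad\text{a.e.} \tag{15}
$$

Let $\mathcal U\subset(0,1)$ be any set of positive measure. By Fubini's theorem we can fix $u_2,\dots,u_K$ and shrink $\mathcal U$, keeping its measure positive, so that for every $u_1\in\mathcal U$:

- equation (15) holds and its two sides are nonzero;
- the argument of $n$ lies in the chosen face;
- the argument of $\tilde n$ lies in one fixed face.

Put $q=p-|B_1|$, so that $1\le q\le p-1$. By (14), equation (15) becomes
$$
Y(\ell(\varphi(u)))=\tilde Y(u)\quad(u\in\mathcal U),\qquad Y(x)=x^{-q}\sum_{m\in\mathbb Z}b_me^{mx}. \tag{16}
$$
The sum is finite and not identically zero, and $\tilde Y$ is an entire function divided by $\tilde\ell^{\,q}$.

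**Step 2: the map $\varphi$ is affine.** Let $\omega=\exp\{\tau\sqrt{-1}/(p+1)\}$. Then
$$
Y(\omega x)\text{ and }Y(x)\text{ are different functions.} \tag{17}
$$
Indeed, $\omega$ is not real, and exponentials with distinct frequencies are linearly independent. Equality would therefore force $b_m=0$ for $m\ne0$, and then $\omega^q=1$, which is false.

In particular, $Y$ is not constant. Invert it locally in (16). After shrinking $\mathcal U$ again, $\ell\circ\varphi$ agrees on $\mathcal U$ with a positive analytic function $\xi$, defined on an interval containing $\mathcal U$, such that $Y\circ\xi=\tilde Y$. Since $\varphi$ is injective, $\xi$ is not constant, and we may assume that $\xi'$ has no zeros on the interval.

By (12), (14) and a change of variables,
$$
|\xi'|=|\gamma|\kappa a^p=|\gamma|\kappa\,(\tilde\ell/\xi)^p\quad\text{a.e. on }\mathcal U. \tag{18}
$$
By analyticity, $\xi^{p+1}$ equals a polynomial $\Pi$ on the whole interval, and $\Pi'$ is a nonzero multiple of $\tilde\ell^{\,p}$.

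Suppose that $\Pi$ has a simple complex zero. Continue the identity $Y\circ\xi=\tilde Y$ along a loop that avoids the zeros of $\Pi$ and $\tilde\ell$, and that winds once around this zero and around no other zero of $\Pi$. The function $\xi$ returns as $\omega\xi$, while $\tilde Y$ is single valued. This contradicts (17).

Hence $\Pi$ has no simple zero. Given the form of $\Pi'$, this requires $\tilde\gamma\ne0$ and $\Pi=C\tilde\ell^{\,p+1}$. Thus $a=\tilde\ell/\xi$ is constant on $\mathcal U$, and (18) determines the constant:
$$
a^{p+1}=|\tilde\gamma|/(\kappa|\gamma|).
$$
Every set of positive measure has a subset of positive measure on which $a$ takes this value. So $a$ is constant almost everywhere.

By (14), $\varphi$ is affine, and by (12) it preserves measure. It is therefore $u\mapsto u$ or $u\mapsto1-u$. After reversing the second parameter if necessary,
$$
\tilde LT=aL,\qquad\tilde\ell=a\ell,\qquad\tilde\gamma=a\gamma. \tag{19}
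$$

**Step 3: the constant $a$ equals one.** Let $e_s(u)=e^{su}$. Then
$$
Le_s=(1+\gamma/s)e_s+\beta(s),\qquad\beta(s)=(c_\uparrow e^s-c_\downarrow)/s .
$$
In particular, $\tilde Le_{-\tilde\gamma}$ is the constant $\tilde\beta(-\tilde\gamma)$, which is nonzero by Lemma 1. From (19),
$$
Te_s=t(s)e_s+k(s)e_{-\tilde\gamma},\qquad t(s)=a\,\frac{s+\gamma}{s+\tilde\gamma},\qquad k(s)=\frac{a\beta(s)-t(s)\tilde\beta(s)}{\tilde\beta(-\tilde\gamma)}. \tag{20}
$$

Put $h_i=e_{s_i}$ in (10). Both sides are polynomials in $e^{s_1},\dots,e^{s_p}$ whose coefficients are rational in $s$. Distinct monomials in these exponentials are linearly independent over the rational functions. So the terms free of exponentials agree.

Write $s_B=\sum_{i\in B}s_i$. In (1), integrate over $z_K,z_{K-1},\dots,z_1$ in turn. The term free of exponentials comes from taking the lower limit every time. It equals $\Omega(s)/(s_1+\dots+s_p)$, where
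$$
\Omega(s)=\sum_\eta\frac{(-1)^{K}K!\,\pi_\eta}{\prod_{k=2}^{K}(s_{B_k}+\dots+s_{B_K})}.
$$

On the left side of (10), expand by (20). Consider a term in which some argument is $e_{-\tilde\gamma}$. Its denominators are products of factors $s_i$, factors $s_i+\tilde\gamma$, and factors $s_B-m\tilde\gamma$, where $B$ is a proper subset of the groups and $(B,m)\ne(\emptyset,0)$. None of these vanishes identically on the hyperplane $\sum s_i=0$. Multiplying by $\sum s_i$ and restricting to that hyperplane removes all such terms, and leaves
$$
\Omega(s)=\tilde\Omega(s)\prod_{i=1}^pt(s_i)\qquad\text{when }\sum_i s_i=0. \tag{21}
$$

Suppose that $a\ne1$. Choose $z$ on the hyperplane with distinct coordinates, with no vanishing sum over a nonempty proper subset, and with $z_i\ne az_l$ for all $i,l$. Put $s=z/y$ in (21):
$$
\Omega(z/y)\prod_i(z_i+a\gamma y)=a^p\,\tilde\Omega(z/y)\prod_i(z_i+\gamma y).
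$$
A structure has at most $p$ blocks, so $\Omega(z/y)$ and $\tilde\Omega(z/y)$ are polynomials in $y$ of degree at most $p-1$. The first has constant term $-\pi_0\ne0$. Yet the identity makes it vanish at the $p$ distinct points $y=-z_i/\gamma$. This is impossible, so $a=1$.

Now $\tilde\ell=\ell$. The values $\ell(0)$ and $\ell(1)$ determine $L$, so (19) shows that $T$ is the identity. Thus $\tilde Q=Q$, and (10) gives $\tilde\pi=\pi$. ∎

## Appendix C: Consistency and proofs of Theorems 3 and 4

**Proof of Theorem 3.** Put $\lambda=G^{-1/3}$ and $C_\lambda(f)=C(f)+\lambda\|f\|_*^2$. The empirical versions of $D$, $C$ and $W$ are built from averages of bounded random elements of the Hilbert space and its tensor square. Such an average has expected error $O(G^{-1/2})$ in norm. By the bounded-differences inequality and the Borel–Cantelli lemma, the errors are almost surely $o(\lambda)$.

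Uniformly in $f$ and $g$, it follows that $\hat C_\lambda(f)/C_\lambda(f)\to1$ and
$$
|\hat D(f)-D(f)|=o(1)\,C_\lambda(f)^{1/2},\qquad|\hat W(f,g)-W(f,g)|=o(1)\,\{C_\lambda(f)C_\lambda(g)\}^{1/2}.
$$
So $\hat\Delta$ and $\hat\Lambda$ differ by $o(1)$ from the population suprema computed with $C_\lambda$. The Gaussian space is dense in $L^2(\bar Q)$, and $Q$ is a contraction from $L^2(\bar Q)$ to $H$. By (5), these suprema increase to $\Delta$ and $\Lambda$ as $\lambda\downarrow0$. ∎

**Lemma 5.** *Let $P_1$ and $P_2$ be polynomials. The integral operator on $H$ with kernel $P_1(u,v)+P_2(u,v)1[v<u]$ has finite rank if $P_2=0$. Otherwise its null space is finite dimensional.*

*Proof.* The term $P_1$ has finite rank, so it suffices to treat $P_1=0$ and $P_2\neq0$. Write $P_2=\sum_{k\le n}r_k(u)(u-v)^k/k!$, and let $y$ be the $(n+1)$-fold integral of $h$ from $0$. If $h$ is in the null space, then $\sum_k r_k\,y^{(n-k)}=0$. This is a nontrivial linear differential equation with polynomial coefficients. Its solution space is finite dimensional on each of the finitely many intervals between zeros of its leading coefficient. ∎

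**Proof of Theorem 4.**

*The inner product.* Let $\pi_0\ge1/2$. If $p=2$, then $S(h,h)\ge\pi_0\|h\|^2$. If $p\ge3$, then under a structure with $K$ blocks,
$$
\sum_{i\ne j}h(U_i)h(U_j)\ge-\sum_ih(U_i)^2\ge-(p-K+1)\sum_kh(Z_k)^2 .
$$
The last expression has mean $-K(p-K+1)\|h\|^2$, and
$$
K(p-K+1)\le\tfrac14(p+1)^2\le\tfrac23p(p-1).
$$
Hence $S(h,h)\ge\{\pi_0-\frac23(1-\pi_0)\}\|h\|^2\ge\|h\|^2/6$. The form $S$ is bounded, each $A_{ij}$ has a bounded kernel, and all of them are linear in $\pi$. So $\mathcal J$ is finite and continuous on $\{\pi_0\ge1/2\}$.

*The minimum.* Let $(\tilde\pi,\tilde Q)\in\Theta$ be equivalent to $(\pi,Q)$. By (2), the map $Qf\mapsto\tilde Qf$ extends to an isometry $T$ from $(H,S)$ into $(H,\tilde S)$, and $\tilde A_{ij}(Th,Tk)=A_{ij}(h,k)$. Let $N$ be the $\tilde S$-orthogonal complement of the range of $T$. Compute $\mathcal J(\tilde\pi)$ in a basis consisting of the $Te_m$ and a basis of $N$. This shows that $\mathcal J(\tilde\pi)\ge\mathcal J(\pi)$, with equality only if $N$ lies in the null space of every $\tilde A_{ij}$.

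Suppose that equality holds, and take the pair $i<j$ in (8). The kernel of $A_{ij}$ is a polynomial $\alpha(u,v)$ for $u<v$, and is $-\alpha(v,u)$ for $v<u$. For $k<l$, the joint density of $(Z_k,Z_l)$ vanishes on the diagonal unless $l=k+1$. In that case its integral along the diagonal is $K$. Therefore $\int_0^1\alpha(u,u)\,du$ equals the sum in (8), and the kernel has a nonzero jump across the diagonal.

By Lemma 5, $A_{ij}$ has infinite rank. So does $\tilde A_{ij}$, and Lemma 5 then shows that $N$ is finite dimensional. If $p\ge3$, Appendices A and B apply. If $p=2$, then $\tilde A_{12}$ is a nonzero multiple of the injective operator $V$, so $N=\{0\}$ and Theorem 1 applies. In both cases the parameters agree up to reversal. Both kernels are increasing, so the parameters agree.

*Convergence.* The multivariate empirical distribution function has uniform error exceeding $t$ with probability at most $C_pe^{-Gt^2}$ [Kiefer (1961)]. Almost surely, the true parameter is therefore feasible for all large $G$, and $\mathcal J(\hat\pi)\le\mathcal J(\pi)+1/G$.

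Take any subsequence. Apply Helly's selection theorem to the monotone functions $\hat Qf$, for a countable set of increasing continuous $f$ with dense span in $C[-\infty,\infty]$. Along a further subsequence, $\hat\pi\to\tilde\pi$ and $\hat Q_u\to\tilde Q_u$ weakly for every $u$, with $(\tilde\pi,\tilde Q)\in\Theta$.

By (2), dominated convergence and feasibility, the limit is equivalent to $(\pi,Q)$. By continuity, $\mathcal J(\tilde\pi)\le\mathcal J(\pi)$. The limit is thus $(\pi,Q)$. Two increasing kernels that agree almost everywhere agree at every continuity point of either one, which completes the proof. ∎
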